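\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hc}{\hat{c}}

\title{A Short Proof of the Existence of Solutions for Zero-Sum Games
with Noncompact Decision Sets and Unbounded Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Feinberg, Kasyanov, and
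Zgurovsky on solutions for two-person zero-sum games in which neither decision
set has to be compact and the payoff may be unbounded in both directions. The
assumptions and conclusions of the theorem are unchanged. The proof treats the
two players together. It writes the set of solutions as an intersection of
closed convex sets, one of which is compact, and it finds a common point of any
finitely many of them by minimizing a sum of squares over a simplex. No minimax,
separation, or fixed point theorem is quoted. The lopsided minimax equality, on
which the original proof rests, follows as a corollary. A number guessing game
illustrates the role of the assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper deals with mixed strategies in two-person zero-sum games whose payoff
function $c(a,b)$ is lower semi-continuous in the minimizer's decision $a$ and
upper semi-continuous in the maximizer's decision $b$. For compact decision sets
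and payoffs bounded on one side, such games have solutions; see
Mertens~\cite{Mertens} and Mertens et al.~\cite[Theorem I.2.4]{MSZ}. Alpern and
Gal~\cite{AG} proved a minimax theorem with one compact decision set. Feinberg
et al.~\cite[Theorem 3.9]{FKZ} allowed both sets to be noncompact. They ask
instead that $c(\cdot,b_0)$ be inf-compact and $c(a_0,\cdot)$ be sup-compact for
a single pair of decisions $(a_0,b_0)$. The expected payoff $\hc(\mu,\nu)$ may
then be undefined, and they assume that the strategies responsible for this are
strictly suboptimal.

The proof in \cite{FKZ}, which is the only one we know in the literature,
handles one player at a time. It applies the lopsided minimax equality of
Feinberg et al.~\cite[Theorem 18]{OSCG} to the game, and then to the game with
the players interchanged. We show that this equality is not needed. For each
pair of decisions $(a,b)$, consider the inequality
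\begin{equation}\label{eq:basic}
\hc(\mu,b)\le \hc(a,\nu)
\end{equation}
in the unknown pair of mixed strategies $(\mu,\nu)$. Both sides are always
defined, because no mixed strategy meets another one. Each inequality
\eqref{eq:basic} describes a closed convex set. The inequality for $(a_0,b_0)$
describes a compact set, because it confines $\mu$ and $\nu$ simultaneously.
Finitely many of the inequalities can be satisfied by solving a matrix game.
Therefore some pair satisfies all of them, and the theorem follows from one
chain of inequalities.

The tools in this argument are classical. Fan~\cite[Theorem 1]{Fan53} reduced
the minimax equality on compact spaces to finite systems of inequalities of this
form; see also Sebesty\'en~\cite{Seb}. The difference of the two sides of
\eqref{eq:basic} is the function of Nikaid\^o and Isoda~\cite{NI}, restricted to
pure deviations. Requiring only one of the intersected sets to be compact is
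familiar from Fan's version~\cite{Fan61} of the Knaster--Kuratowski--Mazurkiewicz
lemma. Zhang et al.~\cite[Theorem 2.5]{ZCY} combine that lemma with the same
difference function, and with one coercive section for each player, to treat
convex--concave payoffs on reflexive Banach spaces. Approximation by finite games
is also an old method; Khan et al.~\cite{KPS} survey it and apply it to bounded
payoffs and finitely additive strategies. In the finite step we use the
symmetrization and the sum of squares of Brown and von Neumann~\cite{BvN}; see
also Gale et al.~\cite{GKT} and Nikaid\^o~\cite{Nik}. What this paper adds is the
observation that these tools, applied to \eqref{eq:basic}, prove the whole
theorem of \cite{FKZ} without any result on infinite games.

Section~\ref{sec:def} describes the model. Section~\ref{sec:main} states the
results and compares the two approaches, and Section~\ref{sec:ex} contains an
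example. The proof of the main theorem consists of Lemma~\ref{lem:fubini} and
Subsection~\ref{sub:main}. Subsection~\ref{sub:cor} derives the one-sided
results of \cite{OSCG,FKZ}.

\section{Definitions and Preliminary Results}\label{sec:def}

For a separable metric space $\X$, let $\PP(\X)$ be the space of Borel
probability measures on $\X$ with the topology of weak convergence. This space
is metrizable; Parthasarathy~\cite[Chapter II, Theorem 6.2]{Part}. The finitely
supported measures form the subset $\PP^{fs}(\X)$. We quote two textbook facts,
neither of which requires $\X$ to be complete.
\begin{itemize}
\item[(F1)] If $f:\X\to\R$ is lower semi-continuous and bounded below, then
$\mu\mapsto\int f\,d\mu\in(-\infty,+\infty]$ is lower semi-continuous on
$\PP(\X)$.
\item[(F2)] A set $M\subset\PP(\X)$ is relatively compact if it is tight, that
is, if for each $\varepsilon>0$ some compact set $C\subset\X$ satisfies
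$\mu(\X\setminus C)\le\varepsilon$ for all $\mu\in M$.
\end{itemize}
Fact (F1) is the portmanteau theorem \cite[Theorem 2.1]{Bil} combined with
Fatou's lemma and the formula $\int f\,d\mu=\int_0^\infty\mu\{f>t\}\,dt$ for
$f\ge0$. Fact (F2) is the direct half of Prokhorov's theorem
\cite[Theorem 5.1]{Bil}. A function $f:\X\to\R$ is \emph{inf-compact} if
$\{f\le t\}$ is compact for every real $t$, and \emph{sup-compact} if
$\{f\ge t\}$ is compact for every real $t$. We write $t^\pm:=\max\{\pm t,0\}$.

The model and the terminology below are those of \cite{FKZ}.

\begin{definition}[Game]\label{def:game}
A \emph{game} $\{\A,\B,c\}$ consists of nonempty Borel subsets $\A$ and $\B$ of
Polish spaces and a Borel function $c:\A\times\B\to\R$ such that every section
$c(\cdot,b)$ is bounded below and every section $c(a,\cdot)$ is bounded above.
Player~I selects $a\in\A$, Player~II selects $b\in\B$, and Player~II receives
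$c(a,b)$ from Player~I.
\end{definition}

The \emph{strategies} of the players are measures $\mu\in\PP(\A)$ and
$\nu\in\PP(\B)$. A decision $a$ also stands for the pure strategy $\delta_a$,
and likewise for $b$. The \emph{expected payoff}
\[
\hc(\mu,\nu):=\int c^+\,d(\mu\otimes\nu)-\int c^-\,d(\mu\otimes\nu)
\]
is defined when at least one of the two integrals is finite. A strategy is
\emph{sensible} if its expected payoff against every strategy of the opponent is
defined. Such strategies form the sets $\PP^S(\A)$ and $\PP^S(\B)$. By the bounds
in Definition~\ref{def:game}, finitely supported strategies are sensible, and
always $\hc(\mu,b)>-\infty$ and $\hc(a,\nu)<+\infty$. For $\alpha\in\R$, put
\begin{align*}
\hc^\sharp(\mu)&:=\sup_{b\in\B}\hc(\mu,b), &
v^\sharp&:=\inf_{\mu\in\PP^S(\A)}\hc^\sharp(\mu), &
\PP^\sharp_\alpha(\A)&:=\{\mu\in\PP(\A):\hc^\sharp(\mu)\le\alpha\},\\
\hc^\flat(\nu)&:=\inf_{a\in\A}\hc(a,\nu), &
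v^\flat&:=\sup_{\nu\in\PP^S(\B)}\hc^\flat(\nu), &
\PP^\flat_\alpha(\B)&:=\{\nu\in\PP(\B):\hc^\flat(\nu)\ge\alpha\}.
\end{align*}
In particular, $\hc^\sharp(a)$ and $\hc^\flat(b)$ are real numbers for all
$a\in\A$ and $b\in\B$.

\begin{definition}[Value and solutions]
The game has the \emph{value} $v$ if $v^\flat=v^\sharp=v$. A \emph{solution for
Player~I} is a sensible strategy $\mu$ with $\hc^\sharp(\mu)=v^\sharp$. A
\emph{solution for the game} is a pair $(\mu,\nu)$ of sensible strategies such
that
\begin{equation}\label{eq:saddle}
\hc(\mu,\nu')\le\hc(\mu,\nu)\le\hc(\mu',\nu),
\qquad \mu'\in\PP(\A),\ \nu'\in\PP(\B).
\end{equation}
\end{definition}

The next elementary lemma is also used in \cite{FKZ}.

\begin{lemma}\label{lem:fubini}
If $\hc(\mu,\nu)$ is defined, then
$\hc^\flat(\nu)\le\hc(\mu,\nu)\le\hc^\sharp(\mu)$. Consequently,
$-\infty<v^\flat\le v^\sharp<+\infty$.
\end{lemma}

\begin{proof}
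Tonelli's theorem for $c^+$ and $c^-$, one of which is integrable, gives
\[
\int_\A\hc(a,\nu)\,\mu(da)=\hc(\mu,\nu)=\int_\B\hc(\mu,b)\,\nu(db).
\]
This proves the first claim, which for sensible $\mu$ and $\nu$ yields
$v^\flat\le v^\sharp$. Since pure strategies are sensible,
$v^\flat\ge\hc^\flat(b)>-\infty$ and $v^\sharp\le\hc^\sharp(a)<+\infty$.
\end{proof}

The following hypotheses are Assumptions 2.6, 2.8, and 3.2 of \cite{FKZ}.

\begin{assumption}\label{as:top}\leavevmode
\begin{itemize}
\item[(a1)] Every section $c(\cdot,b)$, $b\in\B$, is lower semi-continuous.
\item[(a2)] The section $c(\cdot,b_0)$ is inf-compact for some $b_0\in\B$.
\item[(b1)] Every section $c(a,\cdot)$, $a\in\A$, is upper semi-continuous.
\item[(b2)] The section $c(a_0,\cdot)$ is sup-compact for some $a_0\in\A$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:sens}\leavevmode
\begin{itemize}
\item[(A)] If $\mu\in\PP(\A)$ is not sensible, then $\hc^\sharp(\mu)>v^\sharp$.
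\item[(B)] If $\nu\in\PP(\B)$ is not sensible, then $\hc^\flat(\nu)<v^\flat$.
\end{itemize}
\end{assumption}

\section{Main Results and Discussion}\label{sec:main}

Our goal is the following theorem.

\begin{theorem}[{Solutions for the game; Feinberg et al.~\cite[Theorem 3.9]{FKZ}}]
\label{th:main}
Under Assumptions~\ref{as:top} and~\ref{as:sens}, the following statements hold:
\begin{itemize}
\item[\rm(i)] the game has a real value $v$, and it has a solution belonging to
$\PP^\sharp_v(\A)\times\PP^\flat_v(\B)$;
\item[\rm(ii)] each of the sets $\PP^\sharp_v(\A)$ and $\PP^\flat_v(\B)$ is
nonempty, convex, and compact, and consists of sensible strategies;
\item[\rm(iii)] the solutions for the game are exactly the pairs in
$\PP^\sharp_v(\A)\times\PP^\flat_v(\B)$.
\end{itemize}
\end{theorem}

We deduce it from a statement about the system \eqref{eq:basic} that mentions
neither values nor sensible strategies.

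\begin{proposition}[Solvability of the system of inequalities]\label{prop:E}
Under Assumption~\ref{as:top}, the set
\[
E:=\{(\mu,\nu)\in\PP(\A)\times\PP(\B):\hc^\sharp(\mu)\le\hc^\flat(\nu)\}
\]
is nonempty, convex, and compact.
\end{proposition}

Both statements are proved in Subsection~\ref{sub:main}. The proposition also
implies the one-sided results \cite[Theorem 18]{OSCG} and
\cite[Theorem 3.4]{FKZ}, which come before Theorem~\ref{th:main} in the original
development. We state the first of them in the form given in
\cite[Theorem 2.7(a)]{FKZ}.

\begin{corollary}[Lopsided equality and solutions for Player~I]\label{cor:one}
Under Assumptions~\ref{as:top}{\rm(a1,a2)},
\begin{equation}\label{eq:lop}
\min_{\mu\in\PP(\A)}\hc^\sharp(\mu)=\sup_{\nu\in\PP^{fs}(\B)}\hc^\flat(\nu)=v^\flat,
\end{equation}
and $\PP^\sharp_{v^\flat}(\A)$ is nonempty, convex, and compact. If, in addition,
$\hc^\sharp(\mu)\ge v^\sharp$ for all $\mu\notin\PP^S(\A)$, then the value $v$
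exists. If Assumption~\ref{as:sens}{\rm(A)} holds, then $\PP^\sharp_v(\A)$ is the
set of solutions for Player~I.
\end{corollary}

The corollary is proved in Subsection~\ref{sub:cor} and plays no part in the
proof of Theorem~\ref{th:main}.

\begin{remark}[Comparison with the one-sided approach]
A natural way to shorten the original proof is to derive \eqref{eq:lop} from a
convex--concave minimax theorem on $\PP(\A)\times\PP^{fs}(\B)$, in the spirit of
Fan~\cite{Fan53} or Aubin and Ekeland~\cite[Theorem 6.2.7]{AE}. That route uses
the same measure theory as ours, namely (F1) and Lemmas~\ref{lem:fubini}
and~\ref{lem:compact}. However, its compactness argument makes only one of the
decision sets finite. One still has to prove a minimax theorem for a game that is
infinite on the other side, for instance by separating convex sets. One then
passes to the second player and identifies the two lopsided values. With
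\eqref{eq:basic}, a single compactness argument makes both decision sets finite.
No candidate for the value has to be chosen, no approximate solutions occur, and
the two optimal sets appear together as the factors of $E$.

The two ingredients that remain are already present in special cases of
Theorem~\ref{th:main}. For finite decision sets, the theorem is von Neumann's
minimax theorem~\cite{vN}. For compact decision sets and $c\equiv0$, it asserts
that $\PP(\A)$ is compact.
\end{remark}

\section{A Number Guessing Game without a Value}\label{sec:ex}

Proposition~\ref{prop:E} holds without Assumption~\ref{as:sens}. This section
shows that Theorem~\ref{th:main} does not.

\begin{example}
The players name positive integers $a$ and $b$, and
\[
c(a,b):=\begin{cases}
a-b, & |a-b|\ne1,\\
(a-b)(1-3^{a+b}), & |a-b|=1.
\end{cases}
\]
Each section of $c$ differs from the corresponding section of $a-b$ at no more
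than two points. Hence the conditions of Definition~\ref{def:game} and
Assumption~\ref{as:top} hold. Let $\rho\{n\}:=2^{-n}$, $n\ge1$. This distribution
has mean $2$, and for every $b\ge1$
\[
\hc(\rho,b)\le 2-b-2^{-b-1}3^{2b+1}+2^{-b+1}3^{2b-1}
=2-b-\tfrac56\left(\tfrac92\right)^b\le-2.
\]
Since $c(a,b)=-c(b,a)$, we have $\hc^\sharp(\rho)\le-2$ and
$\hc^\flat(\rho)\ge2$. Thus $(\rho,\rho)\in E$. Lemma~\ref{lem:fubini}, applied
to $\rho$ and an arbitrary sensible strategy of the opponent, gives
$v^\flat\le-2$ and $v^\sharp\ge2$. Therefore the game has no value.
\end{example}

The example also shows that the inequality $\hc^\flat(\nu)\le\hc^\sharp(\mu)$ can
fail when $\hc(\mu,\nu)$ is undefined, a point left undecided in
\cite[Section 2]{FKZ}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Proposition~\ref{prop:E} and Theorem~\ref{th:main}}
\label{sub:main}

We need two classical lemmas, and we prove both. The first is a form of von
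Neumann's theorem for matrix games, and the function $\Phi$ in its proof comes
from \cite{BvN}.

\begin{lemma}\label{lem:finite}
For any pairs $(a_1,b_1),\dots,(a_n,b_n)\in\A\times\B$, there are strategies
$\mu$ and $\nu$ such that $\hc(\mu,b_i)\le\hc(a_i,\nu)$ for $i=1,\dots,n$.
\end{lemma}

\begin{proof}
The matrix $K$ with entries $K_{ij}:=c(a_j,b_i)-c(a_i,b_j)$ is skew-symmetric.
Let $p$ minimize the continuously differentiable function
$\Phi(p):=\frac12\sum_i\big((Kp)_i^+\big)^2$ over the probability vectors in
$\R^n$, and put $r_i:=(Kp)_i^+$. Suppose that $r\ne0$. Then $q:=r/\sum_ir_i$ is a
probability vector, and $r^{\top}Kq=0$ by skew-symmetry. The derivative of $\Phi$
at $p$ in the direction $q-p$ equals
\[
r^{\top}K(q-p)=-r^{\top}Kp=-\sum_i r_i^2<0,
\]
which contradicts the choice of $p$. Hence $r=0$. For
$\mu:=\sum_jp_j\delta_{a_j}$ and $\nu:=\sum_jp_j\delta_{b_j}$, this means that
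$\hc(\mu,b_i)-\hc(a_i,\nu)=(Kp)_i\le0$ for all $i$.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $\X$ be a separable metric space, and let $f:\X\to\R$ be inf-compact and
bounded below. Then $M:=\{\mu\in\PP(\X):\int f\,d\mu\le\lambda\}$ is compact for
each $\lambda\in\R$.
\end{lemma}

\begin{proof}
After adding a constant to $f$ and $\lambda$, we may assume that $f\ge0$. The
sets $\{f\le t\}$ are compact, so $f$ is lower semi-continuous and $M$ is closed
by (F1). Since $\mu\{f>t\}\le\lambda/t$ for $\mu\in M$ and $t>0$, the set $M$ is
tight, and (F2) applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:E}]
The set $E$ is the intersection of the sets
\[
E(a,b):=\{(\mu,\nu)\in\PP(\A)\times\PP(\B):\hc(\mu,b)-\hc(a,\nu)\le0\},
\qquad a\in\A,\ b\in\B.
\]
The functions $\mu\mapsto\hc(\mu,b)$ and $\nu\mapsto-\hc(a,\nu)$ are affine and
take values in $(-\infty,+\infty]$. They are lower semi-continuous by (a1), (b1),
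and (F1). So every $E(a,b)$ is convex and closed. Each $(\mu,\nu)\in E(a_0,b_0)$
satisfies
\[
\hc^\flat(b_0)\le\hc(\mu,b_0)\le\hc(a_0,\nu)\le\hc^\sharp(a_0),
\]
and the outer terms are real constants. Thus $E(a_0,b_0)$ is a closed subset of
\[
\{\mu:\hc(\mu,b_0)\le\hc^\sharp(a_0)\}\times\{\nu:-\hc(a_0,\nu)\le-\hc^\flat(b_0)\},
\]
which is compact by (a2), (b2), and Lemma~\ref{lem:compact}. By
Lemma~\ref{lem:finite}, any finitely many of the closed convex sets $E(a,b)$ have
a common point. Since one of these sets is compact, their intersection $E$ is
nonempty, convex, and compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Every pair $(\mu,\nu)\in E$ satisfies
\begin{equation}\label{eq:chain}
v^\sharp\le\hc^\sharp(\mu)\le\hc^\flat(\nu)\le v^\flat\le v^\sharp.
\end{equation}
Indeed, the first and third inequalities hold for sensible strategies by the
definitions of $v^\sharp$ and $v^\flat$, and for all other strategies by
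Assumption~\ref{as:sens}. The second one defines $E$, and the last one is in
Lemma~\ref{lem:fubini}.

Since $E\ne\emptyset$, the value $v$ exists, and it is real by
Lemma~\ref{lem:fubini}. All the terms in \eqref{eq:chain} equal $v$, and therefore
\[
E=\PP^\sharp_v(\A)\times\PP^\flat_v(\B),
\]
the inclusion $\supset$ being immediate from the definitions. The two factors are
the projections of $E$, so they are nonempty, convex, and compact. Their elements
are sensible by Assumption~\ref{as:sens}. This proves (ii).

If $(\mu,\nu)\in E$, then both strategies are sensible, and
Lemma~\ref{lem:fubini} gives $\hc(\mu,\nu')\le v\le\hc(\mu',\nu)$ for all $\mu'$
and $\nu'$. In particular, $\hc(\mu,\nu)=v$, and \eqref{eq:saddle} holds.
Conversely, if $(\mu,\nu)$ is a solution, then \eqref{eq:saddle} with pure $\mu'$
and $\nu'$ shows that $(\mu,\nu)\in E$. This proves (iii), and (i) follows.
\end{proof}

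\subsection{Proof of Corollary~\ref{cor:one}}\label{sub:cor}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $w$ be the supremum in \eqref{eq:lop}. Finitely supported strategies are
sensible, so $w$ is real and Lemma~\ref{lem:fubini} gives
\begin{equation}\label{eq:weak}
w\le v^\flat\le\hc^\sharp(\mu),\qquad\mu\in\PP(\A).
\end{equation}
The sets $D(b):=\{\mu:\hc(\mu,b)\le w\}$ are convex and, by (F1), closed. The set
$D(b_0)$ is compact by Lemma~\ref{lem:compact}. For a nonempty finite set
$F\subset\B$, the game $\{\A,F,c\}$ satisfies all of Assumption~\ref{as:top}.
Proposition~\ref{prop:E} provides $\mu\in\PP(\A)$ and $\nu\in\PP(F)$ with
$\max_{b\in F}\hc(\mu,b)\le\hc^\flat(\nu)\le w$, so that
$\mu\in\bigcap_{b\in F}D(b)$. Hence $\PP^\sharp_w(\A)=\bigcap_{b\in\B}D(b)$ is
nonempty, convex, and compact. For its elements, both inequalities in
\eqref{eq:weak} are equalities. This proves the first claim.

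Under the additional hypothesis, $\hc^\sharp\ge v^\sharp$ on all of $\PP(\A)$.
Then \eqref{eq:lop} gives $v^\flat\ge v^\sharp$, and the value exists. Under
Assumption~\ref{as:sens}(A), the minimizers of $\hc^\sharp$ are moreover
sensible, so they are exactly the solutions for Player~I.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG} S.~Alpern and S.~Gal, A mixed-strategy minimax theorem without
compactness, \emph{SIAM J. Control Optim.} 26 (1988), 1357--1361.

\bibitem{AE} J.-P.~Aubin and I.~Ekeland, \emph{Applied Nonlinear Analysis},
Wiley, New York, 1984.

\bibitem{Bil} P.~Billingsley, \emph{Convergence of Probability Measures},
2nd ed., Wiley, New York, 1999.

\bibitem{BvN} G.~W.~Brown and J.~von Neumann, Solutions of games by differential
equations, in \emph{Contributions to the Theory of Games}, Ann. of Math.
Studies 24, Princeton University Press, 1950, 73--79.

\bibitem{Fan53} K.~Fan, Minimax theorems, \emph{Proc. Nat. Acad. Sci. U.S.A.} 39
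(1953), 42--47.

\bibitem{Fan61} K.~Fan, A generalization of Tychonoff's fixed point theorem,
\emph{Math. Ann.} 142 (1961), 305--310.

\bibitem{OSCG} E.~A.~Feinberg, P.~O.~Kasyanov, and M.~Z.~Zgurovsky, Continuity of
equilibria for two-person zero-sum games with noncompact action sets and
unbounded payoffs, \emph{Ann. Oper. Res.} 317 (2022), 537--568;
arXiv:1609.03990.

\bibitem{FKZ} E.~A.~Feinberg, P.~O.~Kasyanov, and M.~Z.~Zgurovsky, Solutions for
zero-sum two-player games with noncompact decision sets and unbounded payoffs,
\emph{Naval Res. Logist.} 70 (2023), 493--506; arXiv:1704.04564. Citations refer
to the arXiv text.

\bibitem{GKT} D.~Gale, H.~W.~Kuhn, and A.~W.~Tucker, On symmetric games, in
\emph{Contributions to the Theory of Games}, Ann. of Math. Studies 24, Princeton
University Press, 1950, 81--87.

\bibitem{KPS} M.~A.~Khan, A.~P.~Pedersen, and M.~B.~Stinchcombe, All games have
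equilibria, arXiv:2607.15452, 2026.

\bibitem{Mertens} J.-F.~Mertens, The minmax theorem for u.s.c.--l.s.c. payoff
functions, \emph{Internat. J. Game Theory} 15 (1986), 237--250.

\bibitem{MSZ} J.-F.~Mertens, S.~Sorin, and S.~Zamir, \emph{Repeated Games},
Cambridge University Press, 2015.

\bibitem{vN} J.~von Neumann, Zur Theorie der Gesellschaftsspiele,
\emph{Math. Ann.} 100 (1928), 295--320.

\bibitem{Nik} H.~Nikaid\^o, On a method of proof for the minimax theorem,
\emph{Proc. Amer. Math. Soc.} 10 (1959), 205--212.

\bibitem{NI} H.~Nikaid\^o and K.~Isoda, Note on non-cooperative convex games,
\emph{Pacific J. Math.} 5 (1955), 807--815.

\bibitem{Part} K.~R.~Parthasarathy, \emph{Probability Measures on Metric Spaces},
Academic Press, New York, 1967.

\bibitem{Seb} Z.~Sebesty\'en, A general saddle point theorem and its
applications, \emph{Acta Math. Hungar.} 56 (1990), 303--307.

\bibitem{ZCY} X.~Zhang, C.~Chen, and C.~Yang, Nash's existence theorem for
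non-compact strategy sets, arXiv:2311.06832, 2023.

\end{thebibliography}
\end{document}
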